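# A short proof of the facet-defining conditions of star inequalities for the lot-sizing and scheduling problem with sequence-dependent setups

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we give a short proof of the facet results of Lee & Lee (2023) for the single-period lot-sizing and scheduling problem with sequence-dependent setups. Under their respective hypotheses, their S-STAR and U-STAR inequalities are instances of one valid inequality. Assuming that setup times and production bounds are positive and do not exceed the capacity, we show that this inequality defines a facet exactly when an explicit graph on its nonempty item set is connected. The proof adds one point to the face and checks that the result spans the solution set. It needs no dimension formula, no count of independent points, and no calculation of hyperplane coefficients. Under the hypotheses of Lee & Lee, the graph is complete unless some setup consumes the entire capacity. In that boundary case their statements need a correction, which our criterion supplies.

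*Keywords:* Production, Lot-sizing and scheduling problem, Sequence-dependent setup, Valid inequality, Facet

## 1. Introduction

### 1.1. Problem description

In the *lot-sizing and scheduling problem with sequence-dependent setups* (LSP-SQ), a machine divides each period between production and changeovers. The length of a changeover depends on the two items involved, so production amounts and production order must be chosen together.

Lee & Lee (2023) studied the solution set of a single period. They introduced two families of valid inequalities, S-STAR and U-STAR, each indexed by a set $S$ of items. Their main result is that S-STAR defines a facet when items have no individual production bounds (their Propositions 3.1 and 3.2). A companion result treats U-STAR when such bounds are present (their Propositions 3.4 and 3.5).

This study makes two contributions. First, we prove both results with one validity argument and one facet argument, using only elementary linear algebra. Second, we identify the exact range in which the two facet statements hold. They hold for every nonempty $S$ if each setup within $S$ is shorter than the period. The original assumptions also allow a setup as long as the period, and then both statements can fail. We prove them in every case in which they are true.

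### 1.2. Literature review

The proofs of Lee & Lee (2023) are the only earlier proofs of these results known to us. For S-STAR, they substitute six classes of tight points into a general hyperplane and solve for its coefficients. They then split the equation into five sums and reassemble it from the inequality and the model equations. For U-STAR, they list and count eight classes of points, leave their affine independence to the reader, and rely on a separately proved dimension formula. Validity is proved separately for each family.

We take two ingredients from that paper: the use of plans with one or two items, and the positive-part form of U-STAR that appears in the proof of their Proposition 3.4. We extend that form to arcs with only one end in $S$, and we replace both facet calculations by a spanning argument.

The other ingredients have classical sources. Identity (2) below is the route-merging step of Clarke & Wright (1964), written for incidence vectors. The principle that an inequality defines a facet when its index set cannot be split is familiar from polymatroids (Edmonds, 1970). As Lee & Lee point out, S-STAR is related to the multistar inequalities of vehicle routing; see Araque et al. (1990), Gouveia (1995), and Letchford et al. (2002). No theorem from these works is used in our proofs.

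### 1.3. Mathematical formulation

Let $\mathcal I=\{1,\dots,I\}$ be the set of items. Let $\mathcal I_0=\mathcal I\cup\{0\}$, where node $0$ marks the start and end of the period. The sets $\mathcal A$ and $\mathcal A_0$ consist of the ordered pairs of distinct elements of $\mathcal I$ and $\mathcal I_0$, respectively. For $S\subseteq\mathcal I$, let $E(S)$, $\delta^-(S)$, and $\delta^+(S)$ be the sets of arcs of $\mathcal A_0$ inside, entering, and leaving $S$. Put $\delta(S)=\delta^-(S)\cup\delta^+(S)$ and $[a]^+=\max\{a,0\}$.

The data are the capacity $K$, demands $d_i$, production bounds $u_i$, and setup times $st_{ij}$, with $st_{0i}=st_{i0}=0$. The variables are production amounts $x_i$, surpluses $s_i^+$, shortages $s_i^-$, item indicators $y_i$, and arc indicators $z_{ij}$. With unit production times scaled to one, the single-period solution set $\mathcal X$ is defined by

$$
\begin{aligned}
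&s_i^-+x_i=d_i+s_i^+ &&\forall i\in\mathcal I &&\text{(1a)}\\
&\sum_{i\in\mathcal I}x_i+\sum_{(i,j)\in\mathcal A}st_{ij}z_{ij}\le K && &&\text{(1b)}\\
&x_i\le u_iy_i &&\forall i\in\mathcal I &&\text{(1c)}\\
&\sum_{i\in\mathcal I}z_{0i}=1 && &&\text{(1d)}\\
&\sum_{j\in\mathcal I_0\setminus\{i\}}z_{ji}=\sum_{j\in\mathcal I_0\setminus\{i\}}z_{ij}=y_i &&\forall i\in\mathcal I &&\text{(1e)}\\
&\sum_{(i,j)\in\delta^+(S)}z_{ij}\ge y_k &&\forall S\subseteq\mathcal I,\ k\in S &&\text{(1f)}\\
&\mathbf x,\mathbf s^+,\mathbf s^-\ge0,\quad \mathbf y,\mathbf z\text{ binary}. && &&\text{(1g)}
\end{aligned}
$$

Throughout, we assume that $0<st_{ij}\le K$ for $(i,j)\in\mathcal A$ and $0<u_i\le K$ for $i\in\mathcal I$. These are the assumptions of Lee & Lee. They leave $u_i>0$ implicit, but their dimension formula requires it.

Section 2 records two elementary properties of $\mathcal X$. Section 3 proves the common inequality and derives the S-STAR and U-STAR results. Section 4 concludes. Appendix A proves the converse of the facet condition, which the main proof does not use.

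## 2. Single-period Substructure

We call $(\mathbf x,\mathbf y,\mathbf z)$ a *plan* if it extends to a point of $\mathcal X$, and we write $P$ for the convex hull of the plans. Constraints (1a) do not restrict plans, since they can be met for any $\mathbf x$.

Constraints (1d)–(1g) say that $(\mathbf y,\mathbf z)$ describes one cycle $0,i_1,\dots,i_m,0$ with $m\ge1$. Let $\chi(i_1,\dots,i_m)$ be the vector $(\mathbf 0,\mathbf y,\mathbf z)$ of this cycle, and let $e_i$ be the unit vector of the coordinate $x_i$. Every plan then has the form
$$\chi(i_1,\dots,i_m)+\sum_{i\in\mathcal I}x_ie_i .$$

### 2.1. Basic polyhedral properties

**Proposition 2.1.** *A valid inequality in $(\mathbf x,\mathbf y,\mathbf z)$ that is tight at some plan defines a facet of $conv(\mathcal X)$ if and only if it defines a facet of $P$.*

*Proof.* Within the solution space of (1a), the kernel of the projection onto $(\mathbf x,\mathbf y,\mathbf z)$ is spanned by the $I$ directions that raise $s_i^+$ and $s_i^-$ together. These are recession directions of both $conv(\mathcal X)$ and the face. Projection therefore lowers both dimensions by exactly $I$. □

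**Proposition 2.2.** *Every $\chi(i_1,\dots,i_m)$ is an affine combination of vectors of the forms $\chi(i)$ and $\chi(i,j)$.*

*Proof.* Appending $j$ to a sequence that ends in $i$ adds node $j$ and replaces arc $(i,0)$ by arcs $(i,j)$ and $(j,0)$, whatever precedes $i$. Hence
$$\chi(\dots,i,j)=\chi(\dots,i)+\chi(i,j)-\chi(i),\tag{2}$$
and the claim follows by induction on $m$. □

## 3. Valid Inequalities

### 3.1. A common star inequality

Fix a nonempty set $S\subseteq\mathcal I$. Put $v_i=u_i$ for $i\in S$ and $v_i=0$ for $i\notin S$, and let
$$c_{ij}=[v_i+v_j+st_{ij}-K]^+\qquad\forall (i,j)\in\mathcal A .$$
Thus $c_{ij}$ is the least amount by which production in $S$ falls short of its bounds when the whole sequence is $i,j$. The following inequality says that these shortfalls add up along any sequence:
$$\sum_{(i,j)\in\mathcal A}c_{ij}z_{ij}\le\sum_{i\in S}(u_iy_i-x_i).\tag{3}$$

**Proposition 3.1.** *Inequality (3) is valid for $\mathcal X$.*

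*Proof.* Given a plan, let $R$ be the set of its arcs $(i,j)\in\mathcal A$ with $c_{ij}>0$. Each term on the right of (3) is nonnegative, so we may assume $R\ne\emptyset$.

Let $W$ consist of the heads of all arcs in $R$, together with the tail of the earliest one in the production sequence. These $|R|+1$ items are distinct. The earliest arc has $c_{ij}=v_i+v_j+st_{ij}-K$. Every other arc of $R$ has $c_{ij}\le v_j+st_{ij}$, because $v_i\le K$. Summing and applying (1b) gives
$$\sum_{(i,j)\in R}c_{ij}\le\sum_{i\in W}v_i+\sum_{(i,j)\in R}st_{ij}-K\le\sum_{i\in W}(v_i-x_i)\le\sum_{i\in S}(u_iy_i-x_i).$$
The last step uses $y_i=1$ on $W$ and $v_i=0$ outside $S$. □

Let $H_S$ be the undirected graph on $S$ that has the edge $\{i,j\}$ whenever an arc $(i,j)\in E(S)$ satisfies
$$0<K-st_{ij}<u_i+u_j.\tag{4}$$
In words, the setup leaves some production time, but not enough for both items to reach their bounds.

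**Proposition 3.2.** *If $H_S$ is connected, then inequality (3) defines a facet of $conv(\mathcal X)$.*

*Proof.* Let $F$ be the face of $P$ defined by (3). Every sequence of one or two items carries a plan in $F$. For one item, take $\chi(i)+u_ie_i$. For two items, take $\chi(i,j)+x_ie_i+x_je_j$ with any amounts satisfying
$$0\le x_i\le v_i,\qquad 0\le x_j\le v_j,\qquad x_i+x_j=\min\{v_i+v_j,\;K-st_{ij}\}.\tag{5}$$
Such amounts exist, and they make both sides of (3) equal to $c_{ij}$.

Choose $r\in S$. The plan $\chi(r)$ has slack $u_r>0$ in (3), so $F$ is a proper face. By Proposition 2.1, it suffices to show that the affine hull $L$ of $F\cup\{\chi(r)\}$ contains every plan. Let $D$ be the linear space of differences of points of $L$.

We claim that $e_i\in D$ for every item $i$. If $i\notin S$, then $\chi(i)\in F$. So if $i\notin S$ or $i=r$, both $\chi(i)$ and $\chi(i)+u_ie_i$ lie in $L$, and $e_i\in D$. If $(i,j)\in E(S)$ satisfies (4), then (5) describes a segment of positive length, and $e_i-e_j\in D$. Following paths from $r$ in $H_S$ proves the claim.

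We can therefore change production amounts freely without leaving $L$. Removing all production from the plans in the first paragraph shows that $L$ contains every $\chi(i)$ and $\chi(i,j)$. By Proposition 2.2, it contains every $\chi(i_1,\dots,i_m)$. Adding production back shows that it contains every plan. □

The connectivity condition cannot be weakened.

**Proposition 3.3.** *If $H_S$ is disconnected, then inequality (3) does not define a facet of $conv(\mathcal X)$.*

*Proof.* See Appendix A. □

It remains to recognize the two inequalities of Lee & Lee in (3). For both, we use the following consequence of (1e):
$$\sum_{j\in S}u_jy_j=\sum_{(i,j)\in E(S)}u_jz_{ij}+\sum_{(i,j)\in\delta^-(S)}u_jz_{ij}.\tag{6}$$

### 3.2. S-STAR inequality

The S-STAR inequality is
$$\sum_{i\in S}x_i+\sum_{(i,j)\in\delta(S)\cup E(S)}st_{ij}z_{ij}\le K\sum_{(i,j)\in\delta^-(S)}z_{ij}.\tag{7}$$

**Corollary 3.4.** *Let $S\ne\emptyset$. Inequality (7) is valid for $\mathcal X$. Suppose that $u_i=K$ for all $i\in S$. Then (7) defines a facet of $conv(\mathcal X)$ if and only if $H_S$ is connected. This holds, in particular, if $st_{ij}<K$ for all $(i,j)\in E(S)$.*

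*Proof.* Let $u_i=K$ on $S$. Then $c_{ij}$ equals $K+st_{ij}$, $st_{ij}$, or $0$, according as two, one, or no ends of $(i,j)$ lie in $S$. Substituting (6) turns (3) into (7), so Propositions 3.1–3.3 apply. Condition (4) reduces to $st_{ij}<K$. Validity for general bounds follows because lowering $u_i$ only shrinks $\mathcal X$. □

Lee & Lee assume $u_i=K$ for all items. The corollary shows that the bounds outside $S$ do not matter.

### 3.3. U-STAR inequality

With $\lambda_{ij}=\min\{K-st_{ij}-u_i,\;u_j\}$, the U-STAR inequality is
$$\sum_{i\in S}x_i-\sum_{(i,j)\in E(S)}\lambda_{ij}z_{ij}\le\sum_{(i,j)\in\delta^-(S)}u_jz_{ij}.\tag{8}$$

**Corollary 3.5.** *Let $S\ne\emptyset$. Inequality (8) is valid for $\mathcal X$. Suppose that*
$$u_i+\max\{st_{ij},st_{ji}\}\le K\qquad\forall i\in S,\ j\in\mathcal I\setminus S.\tag{9}$$
*Then (8) defines a facet of $conv(\mathcal X)$ if and only if $H_S$ is connected. This holds, in particular, if $0<K-st_{ij}<u_i+u_j$ for all $(i,j)\in E(S)$.*

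*Proof.* On $E(S)$ we have $\lambda_{ij}=u_j-c_{ij}$. By (6), inequality (8) is (3) with the nonnegative terms $c_{ij}z_{ij}$, $(i,j)\notin E(S)$, deleted from the left side. Hence it is valid. Under (9), all deleted coefficients are zero, so Propositions 3.2 and 3.3 apply. □

### 3.4. Setups that consume the entire capacity

Proposition 3.2 of Lee & Lee assumes $u_i=K$ for all items. Their Proposition 3.5 assumes (9) and $K-st_{ij}<u_i+u_j$ on $E(S)$. Under either hypothesis, two items of $S$ are adjacent in $H_S$ unless $st_{ij}=st_{ji}=K$. Corollaries 3.4 and 3.5 therefore prove both statements for every nonempty $S$, except when such pairs disconnect $H_S$. In that case the statements are false by Proposition 3.3.

For example, let $S=\mathcal I=\{1,2\}$ and $K=u_1=u_2=st_{12}=st_{21}=1$. Both original hypotheses hold, and both (7) and (8) read
$$x_1+x_2+z_{12}+z_{21}\le z_{01}+z_{02}.$$
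This is the sum of $x_1+z_{12}\le z_{01}$ and $x_2+z_{21}\le z_{02}$, which are the S-STAR inequalities for $\{1\}$ and $\{2\}$. These two define different facets, so their sum does not define a facet.

## 4. Conclusion

In this study, we derived the facet-defining conditions of the S-STAR and U-STAR inequalities from two observations. Production can be shifted between adjacent items of $H_S$ without leaving the face, and cycles with at most two items affinely generate all cycles. The resulting connectivity criterion is exact for inequality (3), and it settles the boundary case of the original statements. The choices $S=\mathcal I$ and $S=\{i\}$ also recover the capacity and upper-bound facets in Propositions 2.2–2.4 of Lee & Lee, with the same boundary correction for the capacity constraint.

We have not revisited their separation algorithms or extended formulations. Inequality (3) is at least as strong as U-STAR and has additional positive terms when (9) fails. Its computational value remains to be tested.

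## Appendix A. Proof of Proposition 3.3

For a nonempty $T\subseteq\mathcal I$, let $c^T_{ij}$, $g_T$, and $F_T$ denote the coefficients, the slack, and the face of $P$ associated with (3) for the set $T$. Partition $S$ into nonempty sets $A$ and $B$ with no edge of $H_S$ between them. We claim that
$$c^S_{ij}=c^A_{ij}+c^B_{ij}\qquad\forall(i,j)\in\mathcal A .$$

If the arc has no end in one of the two sets, that set contributes zero and the other contributes $c^S_{ij}$. Otherwise, the arc joins $A$ and $B$, so it violates (4). There are two cases:

- If $K-st_{ij}=0$, both sides equal $u_i+u_j$.
- If $K-st_{ij}\ge u_i+u_j$, both sides equal zero.

The claim gives $g_S=g_A+g_B$. Both summands are nonnegative on $P$ by Proposition 3.1, so $F_S\subseteq F_A$. For $b\in B$, the plan $\chi(b)$ lies in $F_A\setminus F_S$. For $a\in A$, the plan $\chi(a)$ lies in $P\setminus F_A$. Hence $F_S\subsetneq F_A\subsetneq P$, and $F_S$ is not a facet of $P$. Since $F_S$ contains the plan $\chi(a)+u_ae_a$, Proposition 2.1 transfers this conclusion to $conv(\mathcal X)$. □
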